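# STRICT INDETERMINISM, RANDOM CUTS, AND PRODUCT MEASURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Spohn (1980) derived the conjunctivity of causal independence and of shieldability from a hypothesis of strict indeterminism, which he strengthened in the course of the proof. I show that, for factors with countably many values, the strengthened hypothesis holds exactly for the measures equivalent to a product measure. For all standard Borel factors it excludes every stationary system with any dependence. The strengthening cannot simply be dropped: conjunctivity fails in a stationary system of two-valued factors satisfying the original hypothesis. The characterization rests on a theorem about random cuts. If a measure on a countably infinite product of countable sets is singular to every product measure, then for almost every bipartition of the coordinates it is singular to the product of its two marginals.

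## 1. INTRODUCTION

Probabilistic theories of causation usually assume that no combination of circumstances is impossible. For finitely many factors with finitely many values, this says that every configuration has positive probability, and it costs little. For a process running through infinitely many times it is less clear what should be assumed, since typically every single history has probability zero.

Spohn (1980) proposed an answer. He called a measure *strictly indeterministic* if any two nonnull events concerning disjoint sets of factors have a nonnull intersection. From this he derived *conjunctivity*, his criterion of adequacy for causal independence: what is causally independent of each of several sets of factors is causally independent of their union. He noted that the proof needs a stronger form of the hypothesis, and regarded the difference as technical. Either form compares only two sets of factors at a time, and so looks much weaker than the existence of a positive density relative to completely independent factors.

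I shall show that the difference between the two forms is large. For discrete factors the stronger form *is* the existence of such a density. The weaker form admits rich dependence, but it does not yield conjunctivity.

The main step, in Section 2, concerns measures alone. If a measure on countably many discrete factors is singular to each product measure, then one bipartition of the factors witnesses all these singularities at once, and it may be chosen by tossing coins. Section 3 deduces the characterization of the stronger hypothesis. Section 4 gives the counterexample under the weaker one. Section 5 contains the proofs. Unlike Spohn, I assume throughout that the factors take values in standard Borel spaces.

The closest earlier work is of three kinds. First, conjunctivity rests on what is now called the intersection property. Conditions for a single instance of it are well understood (Dawid 1980; Peters 2015; see Boege 2025 for a survey). Montague and Rajaratnam (2018) give sufficient conditions for infinite families and show that the finite theory does not carry over unchanged. These works do not determine what positivity across *all* bipartitions amounts to.

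Secondly, Kakutani (1948) decides when two product measures are singular, and Kabanov, Liptser and Shiryaev (1977) treat two arbitrary given measures by Hellinger distances between conditional distributions. I use the same quantities, but here the second measure has to be found.

Thirdly, there are theorems leading from two blocks to many. The product test of Harrow and Montanaro (2013), sharpened by Soleimanifar and Wright (2022) and by Beckey, Jeronimo and Wu (2026), implies that a finite distribution which is *close* to a product across a random bipartition is close to a full product. From it I take the device of exchanging coordinates between two independent copies. Austin (2020) derives approximate mixtures of products from a bound on multivariate correlation. Araki and Woods (1966) and Tsirelson (2014) obtain product structure from complete Boolean algebras of exact factorizations. In the theorem on random cuts I assume neither exactness, nor closeness, nor an entropy bound. Indeed, Theorem 3(c) shows that the corresponding uniform statement about finite systems is false.

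## 2. CUTS AND PRODUCT MEASURES

Let $I$ be a set of *factors*. Factor $i$ takes its values in a standard Borel space $\Omega^i$, and it is *discrete* if $\Omega^i$ is countable. Let $P$ be a probability measure on the product σ-algebra of $\Omega=\prod_i\Omega^i$. For $K\subseteq I$, write $\mathfrak A_K$ for the σ-algebra generated by the factors in $K$ and $P_K$ for their distribution. A *tail event* is one that lies in $\mathfrak A_{I\setminus F}$ for every finite $F$.

As usual, $\alpha\ll\beta$ means that every $\beta$-null set is $\alpha$-null, and two measures are *equivalent* if they have the same null sets. The norm $\|\cdot\|$ is total variation. The *overlap* of two probability measures is the mass of their minimum. It is zero just when they are singular; otherwise I say that they overlap. A *product measure* is always a product $\bigotimes_{i\in I}\mu_i$ of probability measures on the single factors.

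DEFINITION 1. A *cut* is a set $K\subseteq I$, regarded as separating $K$ from $I\setminus K$. Put
$$Q_K=P_K\otimes P_{I\setminus K}.$$
An *eventual product* is a probability measure $\lambda_F\otimes\bigotimes_{i\notin F}\lambda_i$ with $F$ finite.

In the rest of this section $I$ is countably infinite. "Almost every cut" refers to the measure $\gamma$ under which the factors enter $K$ independently, each with probability $1/2$.

THEOREM 1. *The following are equivalent:*

(a) *$P$ is singular to every eventual product;*

(b) *$P$ is singular to $Q_K$ for almost every $K$.*

*If the factors are discrete, these are also equivalent to each of:*

(c) *$P$ is singular to $Q_K$ for at least one $K$;*

(d) *$P$ is singular to every product measure.*

The substance lies in the step from (a) to (b). If (b) fails, we must produce a sequence of distributions $\lambda_i$. The proof obtains them by freezing a history: for a suitable $y\in\Omega$, it takes the distribution of the $i$-th factor given that its predecessors behave as in $y$. For factors that are not discrete the finite block $F$ is needed, since two of them might be equal and continuously distributed while all the others are independent.

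Absolute continuity in one direction can now be characterized. The other direction is the subject of Section 3.

THEOREM 2. *We have $P\ll Q_K$ for every $K$ if and only if $P$ is absolutely continuous with respect to a countable mixture of product measures.*

One might hope to test fewer cuts, to use the marginals of $P$ as the factors of the product measure, or to obtain Theorem 1 from a uniform bound for finite systems. None of this is possible.

THEOREM 3. *There are measures on two-valued factors as follows.*

(a) *Given countably many cuts, there is a $P$ equivalent to $Q_K$ for each of them but singular to every product measure.*

(b) *There is a $P$ equivalent to a product measure but singular to $\bigotimes_iP_i$.*

(c) *For every positive multiple $n$ of $3$ there is a $P$ on $n$ factors whose overlap with every $Q_K$ is at least $1/18$, while its overlap with every product measure is at most $2/\sqrt n$.*

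(d) *There is a $P$ with $Q_K\ll P$ for almost every $K$ which is not equivalent to any product measure.*

## 3. THE STRENGTHENED HYPOTHESIS

Now let $I$ be arbitrary, possibly uncountable.

DEFINITION 2. $P$ is *strictly indeterministic* if $P(A\cap B)>0$ whenever $K,L$ are disjoint and $A\in\mathfrak A_K$, $B\in\mathfrak A_L$ have positive probability. $P$ is *sectionally indeterministic* if $Q_K\ll P$ for every $K\subseteq I$.

The first notion is Spohn's Definition 1. The second implies it, because $Q_K(A\cap B)=P(A)P(B)$.

In proving his Theorem 1(e), Spohn requires more than the first notion. There is to be a regular conditional probability given $\mathfrak A_K$ which, outside one null set, is positive on all nonnull events of $\mathfrak A_{I\setminus K}$. Almost all sections of a $P$-null set are then $P_{I\setminus K}$-null, so $Q_K\ll P$ by Fubini's theorem. Thus his strengthened hypothesis implies sectional indeterminism. Conversely, if $P$ has a positive density relative to a product measure, the normalized sections of that density provide the conditional probabilities he requires.

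THEOREM 4. *Let $P$ be sectionally indeterministic. Then there is a product measure $\mu\ll P$ such that:*

(a) *for every $\varepsilon>0$ there is a finite $F$ with $\|P_{I\setminus F}-\mu_{I\setminus F}\|<\varepsilon$;*

(b) *$P=P_C\otimes\mu_{I\setminus C}$ for some countable $C$;*

(c) *if $P\ll Q_{\{i\}}$ for every $i$, as always holds for discrete factors, then $P$ is equivalent to $\mu$.*

*Consequently, for discrete factors, $P$ is sectionally indeterministic if and only if it is equivalent to a product measure. For arbitrary standard Borel factors, $P$ is equivalent to every $Q_K$ if and only if it is equivalent to a product measure.*

For discrete factors, then, Spohn's strengthened hypothesis says precisely that $P$ is equivalent to a product measure. For other factors the proviso in (c) is needed: take two uniform variables on $[0,1]$ which, on the toss of a coin, are either equal or independent. By Theorem 3(d), it would not suffice in Definition 2 to consider almost every cut.

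To state the causal consequences I recall Spohn's explications. Each factor has a time index in a set $T$ of integers. For $J\subseteq I$, the sets $J_{\le t}$, $J_{=t}$, $J_{\ge t}$ consist of the members of $J$ with the indicated time indices. The expression $J\perp K/L$ says that $\mathfrak A_J$ and $\mathfrak A_K$ are independent given $\mathfrak A_L$.

DEFINITION 3. Let $J,K$ be disjoint. $J$ is *causally independent* of $K$, written $J\perp_cK$, if $J_{\ge t'}\perp K_{\le t}/L$ for all $t\le t'$ and all $L$ with
$$I_{\le t}\setminus(J_{\ge t'}\cup K_{\le t})\subseteq L\subseteq I_{\le t'}\setminus(J_{\ge t'}\cup K_{\le t}).$$
$J$ is *shieldable* from $K$, written $J\perp_sK$, if for all $t$
$$J_{=t}\perp K_{\le t}\,/\,I_{\le t}\setminus(J_{=t}\cup K_{\le t}).$$

Causal independence implies shieldability (Spohn's Theorem 4(a)). Call the system *stationary* if $I=T\times V$, where $T$ is $\mathbb N$ or $\mathbb Z$ and $(t,v)$ has time index $t$, and if its finite-dimensional distributions are invariant under time shifts.

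THEOREM 5. *Let $P$ be sectionally indeterministic.*

(a) *All but countably many factors $i$ satisfy both $\{i\}\perp_cI\setminus\{i\}$ and $I\setminus\{i\}\perp_c\{i\}$.*

(b) *If the system is stationary, then $P$ is a product measure, and $J\perp_cK$ for all disjoint $J,K$.*

So among stationary systems, Spohn's proof of conjunctivity covers only those in which nothing influences anything else. It covers no stationary Markov chain whose present state depends on the preceding one, even if all transition probabilities are positive.

## 4. THE ORIGINAL HYPOTHESIS

One would now like to prove conjunctivity from strict indeterminism alone. That hypothesis is much more generous.

THEOREM 6. *Let $I$ be countable, and let every factor have the two values $\pm1$, each with positive probability. Then $P$ is strictly indeterministic if and only if*

(i) *reversing the sign of any one factor takes null sets to null sets, and*

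(ii) *every tail event has probability $0$ or $1$.*

But it is too generous, even when the transition probabilities are almost uniform.

THEOREM 7. *For every $\varepsilon\in(0,1)$ there is a stationary, strictly indeterministic system with $T=\mathbb Z$ and four two-valued factors at each time, such that:*

(a) *given all earlier factors, each of the $16$ configurations at any time has probability between $(1-\varepsilon)^2/16$ and $(1+\varepsilon)^2/16$;*

(b) *for some factor $i$ and disjoint sets $K,K'$ of earlier factors, $\{i\}\perp_cK$ and $\{i\}\perp_cK'$, but not $\{i\}\perp_sK\cup K'$.*

Hence, on the unstrengthened definition, Spohn's Theorem 3(d) fails for both $\perp_c$ and $\perp_s$, already for two sets. So does the intersection property, his Theorem 1(e).

The construction uses a device known from filtering theory: products of pairs of hidden signs reveal the signs only up to a simultaneous reversal. See Baxendale, Chigansky and Liptser (2004). Van Handel (2012) and Rebeschini and van Handel (2015) made the device robust against noise, by means of random sceneries and random fields.

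Its simplest form uses the products $S_nS_{n-1}$ together with noisy copies of the $S_n$. That form is not strictly indeterministic, because each product can be recovered from the factors before and after it. I therefore link each time to an earlier one along a random tree in which every time has infinitely many ancestors but only finitely many descendants. The ancestors allow a sign to be recovered from the past. The finiteness of the set of descendants allows any one factor to be changed.

Conjunctivity can still be secured by assumptions of another kind, such as the conditions on conditional decorrelation in Montague and Rajaratnam (2018). What Theorems 4, 5 and 7 show is that neither version of Spohn's hypothesis gives a satisfactory theory of stationary processes.

## 5. PROOFS

When $I$ is countably infinite I enumerate it as $1,2,\dots$. On measures, the subscripts $\le n$ and $>n$ denote marginals relative to this enumeration, which need not be the temporal order.

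For a probability measure $R$ on such a product, $R_i^x$ denotes a regular conditional distribution of coordinate $i$, given that the preceding coordinates agree with $x$. Write $D(\alpha|\beta)$ for relative entropy, and $h$ for the Hellinger metric,
$$h^2(\alpha,\beta)=\int\big(\sqrt{d\alpha}-\sqrt{d\beta}\big)^2=2-2\int\sqrt{d\alpha\,d\beta}.$$
I use these standard facts: $h$ does not increase on passing to marginals; $h^2=2$ exactly for singular measures; and $h^2\le D$. The last of these and the chain rule for relative entropy give

$$R\le cR'\quad\Longrightarrow\quad\sum_i\int h^2(R_i^x,R_i'^{\,x})\,dR(x)\le D(R|R')\le\log c.\tag{5.1}$$

LEMMA 1. *Let $\alpha,\beta$ be probability measures on the two sides of a cut $K$. If a finite measure $\nu$ satisfies $\nu\ll P$ and $\nu\ll\alpha\otimes\beta$, then $\nu\ll P_K\otimes\beta$ and $\nu\ll Q_K$.*

*Proof.* Let $f$ be the density of $\nu$ relative to $\alpha\otimes\beta$. Put $A=\{a:\int f(a,b)\,d\beta(b)>0\}$ and $B=\{b:\int f(a,b)\,d\alpha(a)>0\}$. Then $\nu$ is concentrated on $A\times B$. Moreover $\alpha|_A\ll\nu_K\ll P_K$, and likewise $\beta|_B\ll P_{I\setminus K}$. □

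The next inequality is known (Jayram 2009; Foster, Han, Qian and Rakhlin 2024). I include a short proof.

LEMMA 2. *For probability measures $R,R'$ on $\Omega$,*
$$h^2(R,R')\le8\sum_i\int h^2(R_i^x,R_i'^{\,x})\,dR(x).$$

*Proof.* Expectations refer to $R$. Put $h_i=h(R_i^x,R_i'^{\,x})$. Let $r_i(x)$ be the square root of the density, at $x_i$, of the absolutely continuous part of $R_i'^{\,x}$ relative to $R_i^x$, chosen jointly measurable. Given the preceding coordinates, $1-r_i$ has mean $h_i^2/2$ and second moment at most $h_i^2$. Put $M_n=r_1\cdots r_n$ and $M_0=1$.

The function $g(m)=4/(1+m)-2$ satisfies $g(1)=0$ and $g(m)\ge1-m$ for $m\ge0$. Also
$$g(mr)-g(m)=\frac{4m(1-r)}{(1+m)^2}+\frac{4m^2(1-r)^2}{(1+m)^2(1+mr)}.$$
With $m=M_{i-1}$ and $r=r_i$, the conditional mean of the right side is at most
$$\frac{2m+4m^2}{(1+m)^2}\,h_i^2\le4h_i^2.$$
Therefore $1-\mathrm EM_n\le\mathrm Eg(M_n)\le4\sum_i\mathrm Eh_i^2$.

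Since $M_n^2R_{\le n}\le R'_{\le n}$, we have $h^2(R_{\le n},R'_{\le n})\le2(1-\mathrm EM_n)$. The left side tends to $h^2(R,R')$, by martingale convergence of the densities relative to $(R+R')/2$. □

*Proof of Theorem 1.* The set of $K$ for which $P$ is singular to $Q_K$ is Borel. Indeed, singularity can be tested on cylinder sets $A$, and for each of these $K\mapsto Q_K(A)$ is continuous.

Suppose $P$ overlaps an eventual product with block $F$. By Lemma 1, it overlaps $Q_K$ whenever $K\cap F=\emptyset$, and these cuts have positive $\gamma$-measure. Thus (b) implies (a).

For the converse, suppose that $P$ overlaps $Q_K$ for a set of cuts of positive measure. We construct an eventual product overlapping $P$ in four steps.

*Step 1: exchanging coordinates.* Put $\pi=P\otimes P$. Let $\sigma_K$ be the involution of $\Omega\times\Omega$ which exchanges $x_i$ and $y_i$ for all $i\in K$. I claim that if $P$ overlaps $Q_K$, then $\pi$ overlaps its image $\sigma_K\pi$.

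Choose an event $A$ with $Q_K(A)>0$ and $Q_K|_A\ll P$. Write points of $\Omega$ as pairs $(a,b)$ according to the cut. The set $A^*=(A\times A)\cap\sigma_K(A\times A)$ has $Q_K\otimes Q_K$-measure
$$\iint\Big(\int1_A(a,b)\,1_A(a',b)\,dP_{I\setminus K}(b)\Big)^2dP_K(a)\,dP_K(a')\ \ge\ Q_K(A)^4>0,$$
by two applications of the Cauchy–Schwarz inequality. The restriction of $Q_K\otimes Q_K$ to $A^*$ is absolutely continuous with respect to $\pi$. It is invariant under $\sigma_K$, and hence also absolutely continuous with respect to $\sigma_K\pi$. This proves the claim.

*Step 2: averaging.* The map $(K,x,y)\mapsto\sigma_K(x,y)$ is measurable, so we may form
$$\nu=\int\sigma_K\pi\,d\gamma(K).$$
This measure is invariant under each $\sigma_{\{i\}}$. It also overlaps $\pi$. Otherwise some event would have $\pi$-measure $1$ and $\nu$-measure $0$. That event would be $\sigma_K\pi$-null for almost every $K$, contradicting Step 1.

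Normalizing the minimum of $\pi$ and $\nu$, we obtain a probability measure $\theta$ and a constant $c$ with $\theta\le c\pi$ and $\theta\le c\nu$.

*Step 3: comparing two histories.* Regard $\Omega\times\Omega$ as the product of the spaces $\Omega^i\times\Omega^i$. Let $\pi_i,\nu_i,\theta_i$ be the conditional distributions of $(x_i,y_i)$ given the preceding pairs, with the dependence on $(x,y)$ suppressed.

We may take $\pi_i=P_i^x\otimes P_i^y$. By invariance under $\sigma_{\{i\}}$, we may take $\nu_i$ symmetric, so that its two marginals agree. Both $P_i^x$ and $P_i^y$ lie within $h(\pi_i,\nu_i)$ of this common marginal. Hence
$$h^2(P_i^x,P_i^y)\le4h^2(\pi_i,\nu_i)\le8h^2(\theta_i,\pi_i)+8h^2(\theta_i,\nu_i).$$
Applying (5.1) twice gives

$$\int\sum_ih^2(P_i^x,P_i^y)\,d\theta(x,y)\le16\log c.\tag{5.2}$$

*Step 4: freezing one history.* Let $f\le c$ be the density of $\theta$ relative to $\pi$. By (5.2) and Fubini's theorem there is a $y$ with
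$$m:=\int f(x,y)\,dP(x)>0,\qquad\int\sum_ih^2(P_i^x,P_i^y)\,f(x,y)\,dP(x)<\infty.$$
Fix this $y$. Put $\lambda_i=P_i^y$, and let $R$ have density $f(\cdot,y)/m$ relative to $P$. Since $R\le(c/m)P$, (5.1) shows that $\sum_i\int h^2(R_i^x,P_i^x)\,dR$ is finite. By the triangle inequality,
$$\sum_i\int h^2(R_i^x,\lambda_i)\,dR(x)<\infty.$$
Lemma 2 now yields
$$h^2\Big(R,\;R_{\le n}\otimes\bigotimes_{i>n}\lambda_i\Big)\le8\sum_{i>n}\int h^2(R_i^x,\lambda_i)\,dR(x)\longrightarrow0.$$
For large $n$ this eventual product overlaps $R$. As $R\ll P$, it overlaps $P$. Thus (a) implies (b).

Finally, (b) implies (c) trivially, and (c) implies (d) by Lemma 1. For discrete factors every eventual product is absolutely continuous with respect to a product measure, so (d) implies (a). □

I shall use the following observation repeatedly. The marginal of $Q_{\{i\}}$ on $\{i,i+1,\dots\}$ is $P_i\otimes P_{>i}$, and absolute continuity passes to marginals. By induction, therefore,

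$$P\ll Q_{\{i\}}\text{ for all }i\quad\Longrightarrow\quad P\ll P_1\otimes\dots\otimes P_n\otimes P_{>n},\tag{5.3}$$

$$Q_{\{i\}}\ll P\text{ for all }i\quad\Longrightarrow\quad P_1\otimes\dots\otimes P_n\otimes P_{>n}\ll P.\tag{5.4}$$

*Proof of Theorem 2.* If $P$ is absolutely continuous with respect to a countable mixture of product measures, it is a countable sum of measures each absolutely continuous with respect to one of them. Apply Lemma 1 to each summand.

Conversely, suppose $P\ll Q_K$ for all $K$. The events $A$ for which $P|_A$ is absolutely continuous with respect to such a mixture are closed under countable unions. Choose one of maximal probability, and suppose $P(A)<1$.

Put $P'=P(\,\cdot\mid\Omega\setminus A)$. By Lemma 1, applied with $P'$ in place of $P$, the measure $P'$ is absolutely continuous with respect to the product of its own marginals across each cut. Theorem 1 gives a nonzero $\nu\le P'$ with $\nu\ll\lambda_{\le n}\otimes\bigotimes_{i>n}\lambda_i$ for some eventual product $\lambda$. By Lemma 1 and (5.3),
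$$\nu\ll P_{\le n}\otimes\bigotimes_{i>n}\lambda_i\ll P_1\otimes\dots\otimes P_n\otimes\bigotimes_{i>n}\lambda_i.$$
Adding the set $\{d\nu/dP>0\}$ to $A$ contradicts maximality. □

*Proof of Theorem 3.* The values are $\pm1$, and $\mu$ is the fair product measure.

(a) Let the cuts be $K_1,K_2,\dots$. Choose disjoint pairs $\{a_n,b_n\}$ such that none of $K_1,\dots,K_n$ separates the $n$-th pair. Let each pair have fair marginals and agree with probability $3/4$. Let the pairs and the remaining, fair, factors be independent.

Each $K_m$ separates only finitely many pairs, so $P$ is equivalent to $Q_{K_m}$. For $K=\{a_1,a_2,\dots\}$, the limiting frequency of agreement is $3/4$ under $P$ and $1/2$ under $Q_K$. Now apply Theorem 1.

(b) Take disjoint blocks $B_n$ of size $4^n$, and put
$$P=\tfrac12\mu+\sum_{n\ge1}2^{-n-1}\mu(\,\cdot\mid x_i=1\text{ for all }i\in B_n).$$
Then $P$ is equivalent to $\mu$. Each factor in $B_n$ has mean $2^{-n-1}$, so the squared means have infinite sum. By Kakutani's theorem, $\bigotimes_iP_i$ is singular to $\mu$.

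(c) Divide the factors into triples. There are $n$ pairs contained in a triple. Choose one uniformly, and give its members the value $1$ and all other factors the value $-1$.

For a cut $K$, let $u$ and $v$ be the probabilities that the chosen pair lies in $K$ and in $I\setminus K$. Every triple has an unseparated pair, so $u+v\ge1/3$. If the pair of a configuration $x$ lies in $K$, then $Q_K(x)=uP(x)$, and similarly on the other side. The overlap is therefore at least $u^2+v^2\ge1/18$.

Now let a product measure $\lambda$ give factor $i$ the value $1$ with probability $p_i$, and put $s=\sum_ip_i$. Its overlap with $P$ is at most
$$\sum_x\sqrt{P(x)\lambda(x)}\le\frac1{\sqrt n}\sum_{\{a,b\}}\frac{p_a+p_b}2\,e^{-(s-2)/2}=\frac{s\,e^{1-s/2}}{\sqrt n}\le\frac2{\sqrt n},$$
where the middle sum runs over the $n$ pairs.

(d) Partition the factors into blocks $B_n$ of size $n+1$. Under $\nu$, let the blocks be independent, each uniform subject to the product of its signs being $1$. Put $P=(\mu+\nu)/2$.

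Almost every cut splits all but finitely many blocks, and a proper part of a block is uniformly distributed under $\nu$. For these cuts, $Q_K\ll\mu\ll P$. But the tail event that almost all blocks have product $1$ has $P$-probability $1/2$. By Kolmogorov's zero-one law, $P$ is not equivalent to a product measure. □

LEMMA 3. *If $I$ is countable and $P$ is strictly indeterministic, then every tail event has probability $0$ or $1$.*

*Proof.* We may suppose $I$ infinite. For a tail event $A$, choose successively disjoint finite blocks $F_k$ and events $A_k\in\mathfrak A_{F_k}$ with $P(A\triangle A_k)<2^{-k}$. Both $B=\limsup A_{2k}$ and $B'=\limsup A_{2k+1}$ agree with $A$ almost surely. The events $B$ and $\Omega\setminus B'$ concern disjoint sets of factors and have a null intersection. So one of them is null. □

*Proof of Theorem 4.* If factor $i$ is discrete and $Q_{\{i\}}(A)=0$, then the section of $A$ at each value of positive probability is $P_{I\setminus\{i\}}$-null. Summing over these values gives $P(A)=0$. This justifies the remark in (c).

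For finite $I$ the theorem follows from (5.3) and (5.4), with $\mu=\bigotimes_iP_i$.

Let $I$ be countably infinite, so that (b) is trivial. Since $P$ overlaps every $Q_K$, Theorem 1 gives an eventual product $\lambda$ overlapping $P$. Both measures are trivial on tail events, by Lemma 3 and Kolmogorov's law. As they overlap, they agree on tail events. Reverse martingale convergence, applied to the density of $P-\lambda$ relative to $(P+\lambda)/2$, gives $\|P_{>n}-\lambda_{>n}\|\to0$.

We next make the single factors equivalent to the $P_i$. Inside the finite block of $\lambda$, put $\mu_i=P_i$. Outside it, choose a $P_i$-null set $N_i$ off which $\lambda_i\ll P_i$. For large $n$, the event that $x_i\in N_i$ for some $i>n$ has $\lambda$-probability less than $1$. By independence, $\sum_i\lambda_i(N_i)<\infty$. Put
$$\mu_i=(1-2^{-i})\,\lambda_i|_{\Omega^i\setminus N_i}+c_iP_i,$$
where $c_i$ makes the total mass $1$. Then $0<c_i\le2^{-i}+\lambda_i(N_i)$. So $\mu_i$ is equivalent to $P_i$, and the distances $\|\mu_i-\lambda_i\|\le2c_i$ are summable. For $\mu=\bigotimes_i\mu_i$ we obtain
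$$\delta_n:=\|P_{>n}-\mu_{>n}\|\longrightarrow0,$$
which is (a).

If $P(A)=0$, then $(\mu_{\le n}\otimes P_{>n})(A)=0$ by (5.4). Hence $\mu(A)\le\delta_n$ for every $n$, and $\mu\ll P$.

For (c), let $\mu(A)=0$. Let $A_n$ be the set of configurations of the factors beyond $n$ at which the section of $A$ has positive $\mu_{\le n}$-measure. Then $\mu_{>n}(A_n)=0$. The part of $A$ not lying over $A_n$ is null for $\mu_{\le n}\otimes P_{>n}$, and hence for $P$ by (5.3). Thus $P(A)\le P_{>n}(A_n)\le\delta_n\to0$.

Now let $I$ be uncountable. The hypotheses of the theorem pass to marginals. Call a finite set $F$ *dependent* if $P_F$ is not a product measure. In that case $P_F$ has positive distance from the norm-closed set of product measures on $F$.

Take a maximal family of disjoint dependent sets. If it were uncountable, some infinite sequence of its members would have these distances bounded below by a positive constant. That would contradict (a) for their countable union. So the family has a countable union $C_0$, and the factors outside $C_0$ are mutually independent.

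For each $B$ in a countable algebra generating $\mathfrak A_{C_0}$, a version of $P(B\mid\mathfrak A_{I\setminus C_0})$ depends on only countably many factors. Collect these in $C_1\subseteq I\setminus C_0$, and put $C=C_0\cup C_1$. Then $C_0\perp(I\setminus C)/C_1$, and $C_1$ is independent of $I\setminus C$. It follows that
$$P=P_C\otimes\bigotimes_{i\notin C}P_i.$$
Apply the countable case to $P_C$, and put $\mu_i=P_i$ outside $C$.

For the two closing equivalences it remains to note that if $P$ is equivalent to a product measure, then so is every $Q_K$, to the same one. □

*Proof of Theorem 5.* By Theorem 4(b), each factor outside $C$ is independent of all the others jointly. This implies every conditional independence required in (a).

For (b), let $G\subseteq I$ be finite and $\varepsilon>0$. Some time shift of $G$ avoids the set $F$ of Theorem 4(a). By stationarity, $P_G$ is within $\varepsilon$ of a product measure. As $\varepsilon$ and $G$ are arbitrary, $P$ is a product measure. □

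*Proof of Theorem 6.* Suppose $P$ is strictly indeterministic. Then (ii) is Lemma 3. Also, a set $\{x_i=a\}\cap B$ with $B\in\mathfrak A_{I\setminus\{i\}}$ is null just when $B$ is null. Every event is a union of two such sets, which gives (i).

Conversely, let $A\in\mathfrak A_K$ and $B\in\mathfrak A_L$ be nonnull, with $K,L$ disjoint. The union of the sets $gA$, where $g$ ranges over reversals of finitely many signs, is a nonnull tail event. By (ii), $P(gA\cap B)>0$ for some $g$. Reversals outside $K$ do not affect $A$, so we may take $g$ to act within $K$. Then $A\cap B=g(gA\cap B)$, which is nonnull by (i). □

*Proof of Theorem 7.* Take independent signs $U_n,S_n,\xi_n,\eta_n$ for $n\in\mathbb Z$, where $U_n,S_n$ have mean $0$ and $\xi_n,\eta_n$ have mean $\varepsilon$. Call them the *underlying signs*. We work on the event that, in both directions, $U$ has infinitely many entries $-1$ and arbitrarily long runs of $+1$. This event has probability $1$ and is invariant under shifts and finite changes.

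Let the *level* $\ell(n)$ be the length of the run of entries $+1$ of $U$ ending at $n$, with $\ell(n)=0$ if $U_n=-1$. Let the *parent* $p(n)$ be the largest $m<n$ with $\ell(m)>\ell(n)$. Both depend only on $(U_m)_{m\le n}$. The factors at time $n$ are
$$U_n,\qquad Z_n=S_nS_{p(n)},\qquad X_n=S_n\xi_n,\qquad Y_n=S_n\eta_n.$$
Their distribution $P$ is stationary.

Given all underlying signs before time $n$, the pair $(U_n,Z_n)$ is uniform and determines $S_n$. Given this pair as well, each value of $(X_n,Y_n)$ has probability between $(1-\varepsilon)^2/4$ and $(1+\varepsilon)^2/4$. This proves (a).

*Every time has finitely many descendants.* Put $\Delta(m)=\{n:p^k(n)=m\text{ for some }k\ge0\}$, and choose $m'>m$ with $\ell(m')\ge\ell(m)$. On a chain of parents ending at $m$, every member other than $m$ has level below $\ell(m')$. If the chain began at or after $m'$, it would have to jump over $m'$, contrary to the definition of $p$. Hence $\Delta(m)\subseteq[m,m')$.

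*Reversing one $U_k$ changes only finitely many parents.* It changes levels only on a finite interval beginning at $k$, and it does not change $p(n)$ for $n<k$. Choose $m$ beyond this interval, with level greater than all its old and new levels. Let $n\ge m$. If $\ell(n)<\ell(m)$, then $p(n)\ge m$ both before and after the change. Otherwise no point of the interval qualifies as a parent of $n$, before or after. In either case $p(n)$ is unchanged.

*Strict indeterminism.* We check the two conditions of Theorem 6. By the two facts just proved, reversing one underlying sign changes only finitely many factors. So the preimage of a tail event is a tail event of the underlying signs, and Kolmogorov's law gives (ii).

For (i), observe that any one factor can be reversed, with all the others held fixed, by reversing finitely many underlying signs:

- For $X_m$ or $Y_m$, reverse $\xi_m$ or $\eta_m$.
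- For $Z_m$, reverse $S_n,\xi_n,\eta_n$ for all $n\in\Delta(m)$. The only $n$ for which exactly one of $n,p(n)$ belongs to $\Delta(m)$ is $m$ itself.
- For $U_m$, reverse the underlying sign $U_m$. Then restore the finitely many altered $Z_n$ by the preceding operation, applied in the new tree.

Each operation is a measurable map $\Phi$ of the underlying space which agrees at each point with one of the countably many finite reversals $g$. These preserve null sets, and $\Phi^{-1}N\subseteq\bigcup_ggN$. Thus preimages of null sets under $\Phi$ are null. Since $\Phi$ induces the reversal of the chosen factor, (i) follows.

*Recovery of the hidden signs.* Fix $n$ and put $n_k=p^k(n)$. For $k\ge1$,
$$Z_{n_0}Z_{n_1}\cdots Z_{n_{k-1}}X_{n_k}=S_n\xi_{n_k}.$$
Given $U$, the $n_k$ are distinct constants. By the strong law of large numbers, the averages of these products tend to $\varepsilon S_n$. The same holds with $Y$ in place of $X$. Consequently:

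(5.5) $S_n$ is almost surely a function of $(U_m,Z_m)_{m\le n}$ together with either $(X_m)_{m<n}$ or $(Y_m)_{m<n}$.

*Failure of conjunctivity.* Let $i$ be the factor $X_0$, and put $K=\{X_n:n<0\}$ and $K'=\{Y_n:n<0\}$.

To verify $\{i\}\perp_cK$, take $t\le t'$ and $L$ as in Definition 3. We may suppose $t'\le0$, since otherwise the condition is empty. If $X_n\in K_{\le t}$, then $L$ contains $(U_m,Z_m)_{m\le n}$ and $(Y_m)_{m<n}$, and so determines $S_n$ by (5.5). The signs $\xi_n$ with $X_n\in K_{\le t}$ are jointly independent of all factors outside $K_{\le t}$, in particular of $L\cup\{i\}$. Since $X_n=S_n\xi_n$, it follows that $\{i\}\perp K_{\le t}/L$. The same argument, using $(X_m)_{m<n}$ to recover $S_n$ and $\eta$ in place of $\xi$, gives $\{i\}\perp_cK'$.

Shieldability from $K\cup K'$ would require $\{i\}\perp(K\cup K')/M$, where
$$M=\{U_n,Z_n:n\le0\}\cup\{Y_0\}.$$
By (5.5) and the independence of $\xi_0$,
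$$\mathrm E(X_0\mid\mathfrak A_{M\cup K\cup K'})=\varepsilon S_0.$$
On the other hand, reversing all the $S_n$ preserves the underlying distribution and leaves $(U,Z)$ unchanged. Hence $S_0$ is independent of $(U,Z)$, and so is the pair $(S_0,Y_0)$. Therefore
$$\mathrm E(X_0\mid\mathfrak A_M)=\varepsilon\,\mathrm E(S_0\mid Y_0)=\varepsilon^2Y_0.$$
The two conditional expectations have different absolute values, so shieldability fails. □
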